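\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\EU}{\mathsf{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Den}{\mathrm{Den}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\ev}{\mathcal{E}}

\title{A Short Proof of Proximal Identification\\ for Conditional Separable Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When death truncates an outcome, the conditional separable effect describes what one component of a treatment does among survivors. Park, Stensrud and Tchetgen Tchetgen identified this effect by three ratio formulas that use proxies for an unmeasured confounder. We give a short proof of their theorem. Each denominator is the corresponding numerator with the treatment substituted for the outcome, so only one functional has to be identified. A single completeness argument shows that all the bridge equations hold within each stratum of the confounder, and within a stratum each formula takes one line. We use only the hypotheses of the original proof. One of them, a moment condition, is implicit there, and we show that it cannot be dropped. We also give short proofs of the accompanying results on the influence function, efficiency, kernel estimation and asymptotic normality.
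\end{abstract}

\noindent{\it Keywords:} completeness, confounding bridge function, influence function, stratification, truncation by death

\section{Introduction}

\subsection{Review: Conditional Separable Effects and Their Proximal Identification}

Quality of life a year after chemotherapy exists only for patients who are then alive. Because treatment can change who survives, a comparison of survivors need not be causal. Building on the treatment decomposition of Robins and Richardson (2011), Stensrud et al.\ (2023) defined the conditional separable effect (CSE), which varies one component of the treatment while fixing the component that governs survival. Their identification formula requires the common causes of survival and the outcome to be measured. Piccininni and Stensrud (2026) avoid this requirement when treatment and hidden causes act on survival through independent mechanisms.

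Proximal causal inference instead uses two proxies for the hidden causes. Miao et al.\ (2018) introduced the completeness argument that turns an observable integral equation into a statement about the confounder. Solutions of such equations are called confounding bridge functions (CBFs). Deaner (2018) and Cui et al.\ (2024) developed the weighting counterpart. Dukes et al.\ (2023) obtained three formulas for mediation from nested CBFs, and Bai et al.\ (2026) obtained four for a path-specific effect. Kallus et al.\ (2021) define CBFs conditionally on the confounder, a viewpoint we also take. They replace completeness by the existence of both types of CBF, so their hypotheses differ from those below.

Park, Stensrud and Tchetgen Tchetgen (2024), hereafter PST, joined these two lines of work. Their main result, Theorem 4.1, gives three proximal formulas for the CSE. Their proof, the only one we know, first derives a latent formula containing a ratio of propensity scores. It then runs six completeness arguments, two of them through Bayes' rule for conditional densities. It ends with seven chains of conditional expectations, which match the numerators and denominators to the latent formula.

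\subsection{Contributions}

We reprove the four theorems in the main text of PST, keeping their numbers.

\begin{itemize}
\item[1.] We prove the identification theorem with one completeness argument and three one-line computations (Supplement \ref{sec:id}). The substitution $Y\mapsto A$ disposes of all denominators. Outcome and treatment equations are handled by the same lemma. The remaining work takes place inside a stratum of the baseline confounders, where it amounts to factorizing expectations of independent variables.

\item[2.] The same substitution reduces inference to one estimating function. An exact identity for the increment of the parameter gives the influence function without differentiating any CBF or decomposing any score. For efficiency, we construct submodels whose scores span the tangent space.

\item[3.] We obtain the convergence rate of the kernel estimator from one stability inequality, in place of the several resolvent estimates used by PST.

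\item[4.] PST apply completeness to inverse probability weights, which presupposes a moment condition. Supplement \ref{sec:example} shows that parts (ii) and (iii) of the theorem are false without it.
\end{itemize}

The ingredients are known, and the contribution is the reduction. Our causal step is the argument of Stensrud et al.\ (2023) with the hidden confounder among the covariates. Lemma \ref{lem:add} is a common form of the arguments of Miao et al.\ (2018) and Cui et al.\ (2024). The links between affine estimating functions, double robustness and product remainders are developed by Rotnitzky et al.\ (2021), Chernozhukov et al.\ (2022) and Ghassami et al.\ (2022). The cross-fitting argument is standard (Schick, 1986; Chernozhukov et al., 2018). Chen and Santos (2018) relate the range of a conditional expectation operator to the tangent space. The rate in item 3 is that of Florens et al.\ (2011), and our derivation borrows the augmented least squares system from numerical linear algebra (see Saunders, 1995).

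\section{Setup}

We observe $N$ independent copies of $O=(X_0,Z,W,A,M,Y)\sim P$. Here $X_0$ is a baseline covariate, $Z$ and $W$ are proxies for an unmeasured baseline variable $U$, and $A\in\{0,1\}$ is the treatment. The follow-up history is
\[
M=(D_1,X_1,\ldots,D_T,X_T,D_{T+1}),
\]
where $D_t$ indicates death by time $t$, with $D_0=0$, and $X_t$ is a covariate. We abbreviate
\[
S=1-D_{T+1},\qquad \overline X_t=(X_0,\ldots,X_t),\qquad X=\overline X_T .
\]
The outcome $Y$ is meaningful when $S=1$, and variables that death leaves undefined are set to zero. On $\{S=1\}$, conditioning on $X$ is the same as conditioning on $(X_0,M)$. All variables take values in standard Borel spaces.

The treatment has binary components $(A_Y,A_D)$. A superscript $(a_Y,a_D)$ marks a potential variable, and $(a)$ stands for $(a,a)$. Let $G$ be the four-arm trial that randomizes both components in the same population. In its arm $(a_Y,a_D)$, the vector $(U,X_0,M,Y)$ has the law of $(U,X_0,M^{(a_Y,a_D)},Y^{(a_Y,a_D)})$. The CSE at $a_D=0$ is
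\[
\tau^*=E\{Y^{(1,0)}\mid S^{(1,0)}=1\}-E\{Y^{(0,0)}\mid S^{(0,0)}=1\},
\]
where both means are assumed finite. The case $a_D=1$ follows by relabelling. We write $\PN$ for the sample average and $\|\cdot\|_{P,2}$ for the norm of $L_2(P)$.

\section{Assumptions}\label{sec:assumptions}

The assumptions are those of PST. They hold for $a\in\{0,1\}$ and for every $t$ at which the variables are defined.

\begin{itemize}
\item[(A1)] (\textit{Consistency}) $(M,Y)=(M^{(A)},Y^{(A)})$.
\item[(A2)] (\textit{Latent ignorability}) $(M^{(a)},Y^{(a)})\indep A\mid (X_0,U)$.
\item[(A3)] (\textit{Latent positivity}) Almost surely, $\Pr(A=a\mid X_0,U)>0$, and the density of $(S=1,X_1,\ldots,X_T)$ given $(A=a,X_0,U)$ is positive.
\item[(A4)] (\textit{Partial isolation}) $D_t^{(1,a)}=D_t^{(0,a)}$.
\item[(A5)] (\textit{Latent dismissibility}) In the trial $G$,
\begin{itemize}
\item[(i)] $Y\indep A_D\mid (A_Y,S=1,X,U)$;
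\item[(ii)] $D_{t+1}\indep A_Y\mid (A_D,D_t=0,\overline X_t,U)$;
\item[(iii)] $X_{t+1}\indep A_Y\mid (A_D,D_{t+1}=0,\overline X_t,U)$.
\end{itemize}
\item[(A6)] (\textit{Proxies})
\[
\begin{array}{ll}
\text{(i) } Z\indep Y^{(a)}\mid (A,M^{(a)},X_0,U);\quad &
\text{(ii) } Z\indep M^{(a)}\mid (A,X_0,U);\\
\text{(iii) } W\indep M^{(a)}\mid (X_0,U);&
\text{(iv) } W\indep (A,Z)\mid (M^{(a)},X_0,U).
\end{array}
\]
\item[(A7)] (\textit{Completeness}) For $g$ square-integrable on the conditioning event, each equation below implies that $g=0$ almost surely on that event:
\[
\begin{array}{ll}
\text{(i) } E\{g(X,U)\mid Z,X,A=1,S=1\}=0;\quad &
\text{(ii) } E\{g(X_0,U)\mid Z,X_0,A=0\}=0;\\
\text{(iii) } E\{g(X,U)\mid W,X,A=1,S=1\}=0;&
\text{(iv) } E\{g(X_0,U)\mid W,X_0,A=0\}=0.
\end{array}
\]
\end{itemize}

PST write $g(U)$ in (A7) and apply it at each covariate value; we display that dependence. From (A3) we need only that $\Pr(S=1)>0$ and that
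\[
\pi_0=\Pr(A=0\mid X_0,U),\qquad \pi_1=\Pr(A=1\mid S=1,X,U)
\]
lie in $(0,1)$ almost surely, the latter on $\{S=1\}$.

\paragraph{Moment conventions.} Completeness can be applied only to functions in the class for which it is assumed. PST leave this implicit. We take $Y$ and the CBFs to be square-integrable. In parts (ii) and (iii) of Theorem \ref{thm:id} we take $w_0=1/\pi_0$ to be square-integrable on $\{A=0\}$. In part (iii) we also take $w_1=(1-\pi_1)/(\pi_0\pi_1)$ to be square-integrable on $\{A=1,S=1\}$. Both weights are always integrable on these events, so no condition on them is needed if (A7) is assumed for integrable $g$.

These conventions cost no generality relative to PST. We apply (A7) only to functions to which they apply it in their Lemma B.1, and to the difference of two such functions.

\section{Nonparametric Proximal Identification}

The outcome CBFs $h_1^*(W,X)$, $h_0^*(W,X_0;1)$, $h_0^*(W,X_0;0)$ and $h_2^*(W,X_0)$ are any solutions of
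\begin{align}
E\{Y-h_1^*\mid Z,X,A=1,S=1\}&=0,\label{h1}\\
E\{Sh_1^*-h_0^*(\cdot\,;1)\mid Z,X_0,A=0\}&=0,\label{h01}\\
E\{SY-h_0^*(\cdot\,;0)\mid Z,X_0,A=0\}&=0,\label{h00}\\
E\{S-h_2^*\mid Z,X_0,A=0\}&=0.\label{h2}
\end{align}
The treatment CBFs $q_0^*(Z,X_0)$ and $q_1^*(Z,X)$ are any solutions of
\begin{align}
E\{1-(1-A)q_0^*\mid W,X_0\}&=0,\label{q0}\\
E\{(1-A)q_0^*-Aq_1^*\mid W,X,S=1\}&=0.\label{q1}
\end{align}
The two functions $h_0^*$ enter only through $h_\Delta^*=h_0^*(\cdot\,;1)-h_0^*(\cdot\,;0)$, which satisfies
\begin{equation}\label{hD}
E\{S(h_1^*-Y)-h_\Delta^*\mid Z,X_0,A=0\}=0 .
\end{equation}

\begin{theorem}[PST]\label{thm:id}
Assume {\rm(A1)--(A6)}, with the conventions of Section \ref{sec:assumptions}.
\begin{itemize}
\item[(i)] If {\rm(A7)-(i),(ii)} and \eqref{h1}--\eqref{h2} hold, then
\[
\tau^*=\frac{E(h_\Delta^*)}{E(h_2^*)}.
\]
\item[(ii)] If {\rm(A7)-(i),(iv)}, \eqref{h1} and \eqref{q0} hold, then
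\[
\tau^*=\frac{E\{(1-A)Sq_0^*(h_1^*-Y)\}}{E\{(1-A)Sq_0^*\}}.
\]
\item[(iii)] If {\rm(A7)-(iii),(iv)}, \eqref{q0} and \eqref{q1} hold, then
\[
\tau^*=\frac{E[SY\{Aq_1^*-(1-A)q_0^*\}]}{E(ASq_1^*)}.
\]
\end{itemize}
\end{theorem}

The proof starts from the fact that the effect of the treatment on itself is one. The substitution
\begin{equation}\label{sub}
(Y,\ h_1^*,\ h_\Delta^*)\ \longmapsto\ (A,\ 1,\ h_2^*)
\end{equation}
makes \eqref{h1} trivial, turns \eqref{hD} into \eqref{h2}, and leaves \eqref{q0} and \eqref{q1} unchanged. It also turns each of the three numerators into its denominator. Hence only the numerators need attention.

\section{Semiparametric Inference}

\subsection{The Influence Function}

For candidate outcome CBFs $h$ and treatment CBFs $q$, put
\begin{align}
\phi_\Num(h,q)&=h_\Delta+(1-A)q_0\{S(h_1-Y)-h_\Delta\}+ASq_1(Y-h_1),\label{phi}\\
\phi_\Den(h,q)&=h_2+(1-A)q_0(S-h_2).\nonumber
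\end{align}
Again, \eqref{sub} turns the first expression into the second. A star on $\phi$ denotes evaluation at $(h^*,q^*)$. Let $\psi_\Num^*=E(h_\Delta^*)$ and $\psi_\Den^*=E(h_2^*)$.

The model $\mathcal M$ consists of the laws under which \eqref{h1}--\eqref{h2} are solvable. A regular submodel is a path $dP_\eta=(1+\eta s_\eta)\,dP$ in $\mathcal M$, with outcome CBFs $h_\eta$, along which $s_\eta$ tends to a score $s$, $h_\eta$ tends to $h^*$, and limits pass under expectations. Precisely, for $\phi=\phi_\Num,\phi_\Den$, we need the terms of $\phi(h_\eta,q^*)$ to be integrable under $P$ and $P_\eta$, and $s_\eta\phi(h_\eta,q^*)\to s\phi^*$ in $L_1(P)$ as $\eta\to0$. PST also pass limits under expectations, and they require $h_\eta$ to be differentiable.

Let $\tau_\eta$ be the ratio in Theorem \ref{thm:id}-(i) under $P_\eta$. An influence function is a mean-zero function $\IF$ such that $d\tau_\eta/d\eta|_{\eta=0}=E(\IF\cdot s)$ along every regular submodel. For efficiency we take the influence function below to have finite variance, as usual, and use the following condition.

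\begin{itemize}
\item[(S1)] The operator $f\mapsto E(f\mid Z,X,A=1,S=1)$ maps $L_2(W,X)$ onto $L_2(Z,X\mid A=1,S=1)$, and $f\mapsto E(f\mid Z,X_0,A=0)$ maps $L_2(W,X_0)$ onto $L_2(Z,X_0\mid A=0)$.
\end{itemize}

\begin{theorem}[PST]\label{thm:if}
Assume {\rm(A1)--(A7)} and \eqref{h1}--\eqref{q1}.
\begin{itemize}
\item[(i)] The function $\IF^*=(\phi_\Num^*-\tau^*\phi_\Den^*)/\psi_\Den^*$ is an influence function for $\tau^*$ in $\mathcal M$.
\item[(ii)] If, at $P$, {\rm(S1)} holds and the CBFs are unique, then $\IF^*$ is efficient and the local efficiency bound is $\operatorname{Var}(\IF^*)$.
\end{itemize}
\end{theorem}

\subsection{The Cross-fitted Estimator}

Split the sample into a fixed number $K\ge2$ of folds $\mathcal I_k$ of comparable size. Estimators with superscript $(-k)$ are computed from the observations outside $\mathcal I_k$.

\subsubsection{Convergence Rate of the Kernel Estimator}

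Let $\mathcal H(V)$ be the reproducing kernel Hilbert space of functions of $V$ with Gaussian kernel $\mathcal K$. Write $\kappa=\mathcal K((Z,X),\cdot)$, and define $\Gamma:\mathcal H(W,X)\to\mathcal H(Z,X)$ and $\gamma\in\mathcal H(Z,X)$ by
\[
\Gamma f=E\{ASf(W,X)\kappa\},\qquad \gamma=E(ASY\kappa).
\]
Let $\widehat\Gamma$ and $\widehat\gamma$ be the corresponding averages outside $\mathcal I_k$. The proxy maximum moment restriction estimator of Mastouri et al.\ (2021) is
\[
\widehat h_1^{(-k)}=\operatorname*{arg\,min}_{f\in\mathcal H(W,X)}\ \|\widehat\gamma-\widehat\Gamma f\|^2+\lambda\|f\|^2 .
\]
Expanding the first term gives the V-statistic risk used by PST. They describe the operator in their source condition as a restricted conditional expectation, but their proof uses its kernel embedding $\Gamma$. We state the result for $\Gamma$, with adjoint $\Gamma^\star$. Their conditions of compact support and bounded density are not needed.

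\begin{theorem}[PST]\label{thm:rate}
Let $h_1^*$ solve \eqref{h1} and lie in the range of $(\Gamma^\star\Gamma)^{\beta/2}$ for some $\beta>0$. Put $b=\min(\beta,2)$ and $\lambda=N^{-1/(1+b)}$. Then
\[
\|\widehat h_1^{(-k)}-h_1^*\|_{P,2}=O_P\big(N^{-b/(2+2b)}\big).
\]
\end{theorem}

\subsubsection{Inference for the Conditional Separable Effect}

For arbitrary CBF estimators and $i\in\mathcal I_k$, let $\widehat\phi(O_i)=\phi(\widehat h^{(-k)},\widehat q^{(-k)})(O_i)$. Define
\[
\widehat\tau=\frac{\PN\widehat\phi_\Num}{\PN\widehat\phi_\Den},\qquad
\widehat\sigma^2=\frac{\PN(\widehat\phi_\Num-\widehat\tau\,\widehat\phi_\Den)^2}{(\PN\widehat\phi_\Den)^2}.
\]
Write $e(f)=\|\widehat f^{(-k)}-f^*\|_{P,2}$. The following conditions are imposed for every $k$ and $a$.
\begin{itemize}
\item[(A8)] The CBFs, their estimators and $E(Y^2\mid Z,X,A=a,S=1)$ are bounded by a constant.
\item[(A9)] $e(f)=o_P(1)$ for each CBF $f$.
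\item[(A10)] $e(h_1)e(q_1)$, $e(h_1)e(q_0)$ and $e(h_0(\cdot\,;a))e(q_0)$ are $o_P(N^{-1/2})$.
\item[(A11)] $e(h_2)e(q_0)=o_P(N^{-1/2})$.
\end{itemize}

\begin{theorem}[PST]\label{thm:an}
Under {\rm(A1)--(A11)} and \eqref{h1}--\eqref{q1}, $\sqrt N(\widehat\tau-\tau^*)$ converges in law to a centered normal variable with variance $\operatorname{Var}(\IF^*)$, and $\widehat\sigma^2$ converges in probability to this variance.
\end{theorem}

\section{Concluding Remarks}

Each group of assumptions has one role in the proof. The causal assumptions express the CSE through contrasts within strata of $(X_0,U)$. Completeness carries the bridge equations into those strata, and the proxy independences evaluate them there. Assumption (A4) serves only to interpret the estimand. Theorems \ref{thm:if} and \ref{thm:an} rely only on part (i) of Theorem \ref{thm:id}, so the moment conditions on $w_0$ and $w_1$ play no part in inference. We have not revisited the variants for randomized trials in the supplement of PST.

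\appendix
\section*{Supplementary Material}

Section \ref{sec:example} justifies the moment conventions. Section \ref{sec:proof} proves the four theorems and does not depend on Section \ref{sec:example}.

\section{Details of the Moment Conventions}\label{sec:example}

In the following example, (A1)--(A7) hold and the relevant CBFs are bounded, but formulas (ii) and (iii) give the wrong value. There are no covariates and no deaths.

Let $\Pr(U=u)=p_u=2^{-u-1}$ for $u=0,1,\ldots$, and let $Z=U$. Put $W=U$ if $U\ge1$, and let $\Pr(W=w\mid U=0)=2^{-w}$ for $w\ge1$. Given $W=w$, the variable $U$ is then equally likely to be $0$ or $w$. Draw $A$ independently of $W$ given $U$, with $\pi_0(u)=p_u$ for even $u$ and $\pi_0(u)=1-p_u$ for odd $u$. Set $Y^{(1,a)}=0$ and $Y^{(0,a)}=-\mathbf 1(U=0)$. Then $\tau^*=1/2$, and (A1)--(A6) and (A7)-(i),(ii) are immediate.

If $E\{g(U)\mid W,A=0\}=0$, then $\pi_0(w)g(w)=-g(0)/2$ for all $w\ge1$. Since $\sum_w p_w/\pi_0(w)=\infty$, square-integrability on $\{A=0\}$ forces $g(0)=0$, and hence $g=0$. This proves (A7)-(iv). Replacing $\pi_0$ by $1-\pi_0$ proves (A7)-(iii).

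The functions $h_1^*=0$ and $q_0^*=q_1^*=4\cdot\mathbf 1(Z=0)$ solve \eqref{h1}, \eqref{q0} and \eqref{q1}. With them, the ratios in (ii) and (iii) both equal $1$. Here $w_0$ is not square-integrable on $\{A=0\}$.

\section{Proof}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{sec:id}

Write $\EU$ for expectation given $(X_0,U)$. By contraction, (A6) gives $Z\indep(M^{(a)},Y^{(a)})\mid(A,X_0,U)$ and $W\indep(A,Z,M^{(a)})\mid(X_0,U)$. Using these on $\{A=a\}$ for each $a$, we obtain from (A1) that
\begin{equation}\label{ci}
Z\indep(M,Y)\mid(A,X_0,U),\qquad W\indep(A,Z,M)\mid(X_0,U).
\end{equation}
In particular, given $(A,X_0,U)$, the proxy $Z$ is independent of $(M,Y)$, and it is also independent of $(M,W)$.

\subsubsection{Reduction to the Numerators}

Define
\[
m=E(Y\mid X,U,A=1,S=1),\qquad \theta[Y]=\EU\{S(m-Y)\mid A=0\}.
\]
For the outcome $A$ in place of $Y$ we have $m=1$, so $\theta[A]=\EU(S\mid A=0)$.

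Arms $(1,0)$ and $(0,0)$ of $G$ start from the same law of $(X_0,U)$. By (A5)-(ii),(iii), they have the same transition laws while a unit is alive. By induction on $t$, they therefore have the same survival probability and the same law of $(X,U)$ among survivors.

By (A1) and (A2), given $(X_0,U)$, the law of $(M,Y)$ among units with $A=a$ is its law in arm $(a,a)$. Thus $m$ is the regression of the outcome on $(X,U)$ among survivors in arm $(1,1)$. By (A5)-(i), it is also this regression in arm $(1,0)$; the two survivor laws have the same null sets by (A3). Hence $\tau^*$ is the mean of $m-Y$ among survivors in arm $(0,0)$, that is,
\[
\tau^*=E\theta[Y]\,/\,E\theta[A].
\]
It now suffices to show that each numerator equals $E\theta[Y]$, using only (A3), (A7), \eqref{ci} and equations \eqref{h1}, \eqref{q0}--\eqref{hD}. These hypotheses survive the substitution \eqref{sub}, so each denominator then equals $E\theta[A]$.

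\subsubsection{Conditioning on the Confounder}

\begin{lemma}\label{lem:add}
In each part of Theorem \ref{thm:id}, those of \eqref{h1}, \eqref{q0}, \eqref{q1} and \eqref{hD} that are in force remain true when $U$ is added to the conditioning variables.
\end{lemma}

\begin{proof}
Each equation has the form $E(R\mid V,C,\ev)=0$ and is matched with a completeness condition for $V$ given $C$ on $\ev\cap\{A=a\}$:
\[
\begin{array}{c|ccccc|c}
\text{equation}&V&C&\ev&a&\pi&\text{(A7)}\\ \hline
\eqref{h1}&Z&X&\{A=1,S=1\}&1&1&\text{(i)}\\
\eqref{hD}&Z&X_0&\{A=0\}&0&1&\text{(ii)}\\
\eqref{q0}&W&X_0&\text{whole space}&0&\pi_0&\text{(iv)}\\
\eqref{q1}&W&X&\{S=1\}&1&\pi_1&\text{(iii)}
\end{array}
\]
Work conditionally on $\ev$. By \eqref{ci}, neither $\rho=E(R\mid V,C,U)$ nor $\pi=\Pr(A=a\mid V,C,U)$ depends on $V$. So $g=\rho/\pi$ is a function of $(C,U)$, and
\[
E\{\mathbf 1(A=a)\,g\mid V,C\}=E(\rho\mid V,C)=E(R\mid V,C)=0 .
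\]
Completeness gives $g=0$ on $\{A=a\}$. Therefore $E|\rho|=E\{\mathbf 1(A=a)|g|\}=0$.

It remains to check that $g$ is admissible in (A7). In the first two rows, $g$ is a conditional mean of a square-integrable variable. In the third, $g=w_0-\EU(q_0^*\mid A=0)$. The fourth row is used only together with the third, whose conclusion and \eqref{ci} give $g=w_1-\EU(q_1^*\mid X,A=1,S=1)$. The moment conventions cover both cases.
\end{proof}

\subsubsection{The Three Formulas}

Lemma \ref{lem:add} gives two rules for computing within a stratum.
\begin{itemize}
\item[(a)] In parts (i) and (ii), $\EU(Sh_1^*\mid A=0)=\EU(Sm\mid A=0)$. Indeed, $E(h_1^*\mid X,U,A,S=1)$ does not depend on $A$ by \eqref{ci}. It equals $m$ at $A=1$ by the lemma for \eqref{h1}, and $\pi_1>0$.
\item[(b)] In parts (ii) and (iii), $\EU\{(1-A)q_0^*F\}=\EU(F\mid A=0)$ for $F=SY$, $Sm$ and, in part (ii), $Sh_1^*$. Indeed, $q_0^*$ and $F$ are independent given $(A=0,X_0,U)$ by \eqref{ci}, and $\EU\{(1-A)q_0^*\}=1$ by the lemma for \eqref{q0}.
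\end{itemize}

For part (i), use $W\indep A\mid(X_0,U)$, then the lemma for \eqref{hD}, then (a):
\[
\EU(h_\Delta^*)=\EU(h_\Delta^*\mid A=0)=\EU\{S(h_1^*-Y)\mid A=0\}=\theta[Y].
\]
For part (ii), use (b) and then (a):
\[
\EU\{(1-A)q_0^*S(h_1^*-Y)\}=\EU\{S(h_1^*-Y)\mid A=0\}=\theta[Y].
\]
For part (iii), \eqref{ci} gives $E(Y\mid Z,X,U,A=1,S=1)=m$. Use this, then the lemma for \eqref{q1}, then (b):
\[
\EU(ASq_1^*Y)=\EU(ASq_1^*m)=\EU\{(1-A)Sq_0^*m\}=\EU(Sm\mid A=0).
\]
Subtracting (b) with $F=SY$ leaves $\theta[Y]$. Averaging each of the three results over $(X_0,U)$ proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:if}}

We treat $(\phi,\psi^*)=(\phi_\Num,\psi_\Num^*)$; the denominator is the special case \eqref{sub}. Collecting the terms of \eqref{phi} by $h$ gives
\[
\phi(h,q)=SY\{Aq_1-(1-A)q_0\}+h_\Delta\{1-(1-A)q_0\}+Sh_1\{(1-A)q_0-Aq_1\}.
\]
Here the coefficients of $h$ are the residuals of \eqref{q0} and \eqref{q1}. In \eqref{phi}, the coefficients of $q$ are the residuals of \eqref{hD} and \eqref{h1}. Consequently, for all square-integrable $h$ and $q$,
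\begin{equation}\label{dr}
E\phi(h^*,q)=\psi^*,\qquad E\phi(h,q^*)=E\phi(h^*,q^*)=\psi^* .
\end{equation}

\emph{Part (i).} Let $\psi_\eta=E_\eta(h_{\Delta,\eta})$. Apply the first identity in \eqref{dr} under $P_\eta$ and the second under $P$:
\[
\psi_\eta-\psi^*=E_\eta\phi(h_\eta,q^*)-E\phi(h_\eta,q^*)=\eta\,E\{s_\eta\,\phi(h_\eta,q^*)\}.
\]
So the derivative of $\psi_\eta$ at zero is $E(s\phi^*)$. By Theorem \ref{thm:id}-(i) and the quotient rule, the derivative of $\tau_\eta$ is $E(s\,\IF^*)$. Finally, $E(\IF^*)=0$ by \eqref{dr}.

\emph{Part (ii).} Let $s$ be bounded with mean zero. We show that $dP_\eta=(1+\eta s)\,dP$ is a regular submodel for small $\eta$. Each of \eqref{h1}--\eqref{h2} has the form $E(F-f\mid Z,C,\ev)=0$ with unknown $f$. Under $P_\eta$ it reads $(\mathcal T+\eta\mathcal B)f=y_\eta$, where
\[
\mathcal Tf=E(f\mid Z,C,\ev),\qquad \mathcal Bf=E(sf\mid Z,C,\ev),\qquad y_\eta=E\{(1+\eta s)F\mid Z,C,\ev\}.
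\]
Both operators are bounded. By (S1) and the open mapping theorem, $\mathcal T$ has a bounded right inverse $\mathcal T^+$. For small $\eta$, a solution is therefore
\[
f_\eta=f^*+\mathcal T^+(I+\eta\mathcal B\mathcal T^+)^{-1}\{y_\eta-(\mathcal T+\eta\mathcal B)f^*\},
\]
and $f_\eta\to f^*$ in $L_2(P)$ provided $y_\eta\to\mathcal Tf^*$. Apply this first to \eqref{h1} and then to \eqref{h01}--\eqref{h2}, taking $F=Sh_{1,\eta}$ in \eqref{h01}. We obtain $P_\eta\in\mathcal M$ and $h_\eta\to h^*$ in $L_2(P)$. By the Cauchy--Schwarz inequality, $s\phi(h_\eta,q^*)\to s\phi^*$ in $L_1(P)$, so the path is regular.

Such scores are dense among the mean-zero functions in $L_2(P)$. The tangent space thus contains $\IF^*$, and an influence function in the tangent space is the efficient one (van der Vaart, 1998, Section 25.3).\qed

\subsection{Proof of Theorem \ref{thm:rate}}

Let $f_\lambda$ minimize $\|\gamma-\Gamma f\|^2+\lambda\|f\|^2$, and put $x=(f_\lambda,(\gamma-\Gamma f_\lambda)/\sqrt\lambda)$. The minimum equals $\lambda\|x\|^2$. Since $\Gamma h_1^*=\gamma$ by \eqref{h1}, comparison with $f=h_1^*$ gives $\|x\|\le\|h_1^*\|$. The normal equation can be written as
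\[
(\sqrt\lambda+J)x=(0,\gamma),\qquad\text{where } J(f,p)=(-\Gamma^\star p,\ \Gamma f).
\]
The same equation holds with hats, and the first coordinate of $\widehat x$ is $\widehat h_1^{(-k)}$. Because $\langle\widehat Jv,v\rangle=0$, we have $\|(\sqrt\lambda+\widehat J)v\|\ge\sqrt\lambda\|v\|$ for every $v$. Taking $v=\widehat x-x$ yields
\[
\sqrt\lambda\,\|\widehat h_1^{(-k)}-f_\lambda\|
\le\|(0,\widehat\gamma-\gamma)-(\widehat J-J)x\|
\le\|\widehat\gamma-\gamma\|+\|\widehat\Gamma-\Gamma\|\,\|h_1^*\| .
\]
The right side is $O_P(N^{-1/2})$ by Chebyshev's inequality. Indeed, $\widehat\gamma$ averages independent vectors of norm at most $|Y|$, and $\widehat\Gamma$ averages independent rank-one operators of Hilbert--Schmidt norm at most one.

For the bias, write $h_1^*=(\Gamma^\star\Gamma)^{b/2}v_0$. The spectral theorem and the inequality $t^{b/2}\lambda^{1-b/2}\le t+\lambda$ for $t\ge0$ give
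\[
\|h_1^*-f_\lambda\|=\|\lambda(\Gamma^\star\Gamma+\lambda)^{-1}h_1^*\|\le\lambda^{b/2}\|v_0\| .
\]
The total error is thus $O_P\{(N\lambda)^{-1/2}+\lambda^{b/2}\}=O_P(N^{-b/(2+2b)})$ in the norm of $\mathcal H(W,X)$. This norm dominates the supremum norm, since the Gaussian kernel equals one on the diagonal.\qed

\subsection{Proof of Theorem \ref{thm:an}}

Again take $\phi=\phi_\Num$, and let $\delta$ denote a candidate CBF minus the true one. Since $\phi$ is affine in $h$ and in $q$, \eqref{dr} gives
\begin{align}
E\phi(h,q)-\psi^*&=E\{\phi(h,q)-\phi(h^*,q)-\phi(h,q^*)+\phi^*\}\nonumber\\
&=E\{(1-A)\,\delta q_0\,(S\,\delta h_1-\delta h_\Delta)-AS\,\delta q_1\,\delta h_1\}.\label{bias}
\end{align}
For the denominator, $\delta h_1=0$ and $\delta h_\Delta=\delta h_2$.

Let $r=\widehat\phi-\phi^*$. Given the data outside $\mathcal I_k$, the values $r(O_i)$, $i\in\mathcal I_k$, are independent and identically distributed. Their mean is $o_P(N^{-1/2})$ by \eqref{bias}, the Cauchy--Schwarz inequality and (A10) or (A11). By (A8), their $L_2$ norm is at most a constant times the sum of the errors $e(f)$, which is $o_P(1)$ by (A9). Apply the conditional Chebyshev and Markov inequalities and sum over the $K$ folds. For both numerator and denominator, this gives
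\[
\PN r=o_P(N^{-1/2}),\qquad \PN r^2=o_P(1).
\]
In particular, $\PN\widehat\phi_\Den\to\psi_\Den^*>0$ in probability. As $\IF^*$ has mean zero and, by (A8), finite variance,
\[
\sqrt N(\widehat\tau-\tau^*)=\frac{\sqrt N\,\PN(\widehat\phi_\Num-\tau^*\widehat\phi_\Den)}{\PN\widehat\phi_\Den}=\sqrt N\,\PN\IF^*+o_P(1).
\]
The central limit theorem gives the first claim. For the second, $\widehat\sigma$ is the $L_2(\PN)$ norm of $(\widehat\phi_\Num-\widehat\tau\widehat\phi_\Den)/\PN\widehat\phi_\Den$. This function is within $o_P(1)$ of $\IF^*$ in that norm, because $\PN r^2=o_P(1)$ and $\widehat\tau\to\tau^*$ in probability. The triangle inequality and the law of large numbers complete the proof.\qed

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bai, Y., Wu, S., Sun, B. and Cui, Y. (2026). Proximal path-specific inference. arXiv:2605.09462.
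\item Chen, X. and Santos, A. (2018). Overidentification in regular models. \emph{Econometrica} 86, 1771--1817.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Chernozhukov, V., Escanciano, J.~C., Ichimura, H., Newey, W.~K. and Robins, J.~M. (2022). Locally robust semiparametric estimation. \emph{Econometrica} 90, 1501--1535.
\item Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. \emph{Journal of the American Statistical Association} 119, 1348--1359.
\item Deaner, B. (2018). Proxy controls and panel data. arXiv:1810.00283.
\item Dukes, O., Shpitser, I. and Tchetgen Tchetgen, E.~J. (2023). Proximal mediation analysis. \emph{Biometrika} 110, 973--987.
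\item Florens, J.-P., Johannes, J. and Van Bellegem, S. (2011). Identification and estimation by penalization in nonparametric instrumental regression. \emph{Econometric Theory} 27, 472--496.
\item Ghassami, A., Ying, A., Shpitser, I. and Tchetgen Tchetgen, E. (2022). Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. \emph{Proceedings of Machine Learning Research} 151, 7210--7239.
\item Kallus, N., Mao, X. and Uehara, M. (2021). Causal inference under unmeasured confounding with negative controls: A minimax learning approach. arXiv:2103.14029; revised version with Z.~Zhang.
\item Mastouri, A., Zhu, Y., Gultchin, L., Korba, A., Silva, R., Kusner, M., Gretton, A. and Muandet, K. (2021). Proximal causal learning with kernels: Two-stage estimation and moment restriction. \emph{Proceedings of Machine Learning Research} 139, 7512--7523.
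\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E.~J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika} 105, 987--993.
\item Park, C., Stensrud, M.~J. and Tchetgen Tchetgen, E.~J. (2024). Proximal causal inference for conditional separable effects. arXiv:2402.11020.
\item Piccininni, M. and Stensrud, M.~J. (2026). Effects conditional on post-treatment events generated by independent mechanisms. arXiv:2604.21837.
\item Robins, J.~M. and Richardson, T.~S. (2011). Alternative graphical causal models and the identification of direct effects. In \emph{Causality and Psychopathology}. Oxford University Press.
\item Rotnitzky, A., Smucler, E. and Robins, J.~M. (2021). Characterization of parameters with a mixed bias property. \emph{Biometrika} 108, 231--238.
\item Saunders, M.~A. (1995). Solution of sparse rectangular systems using LSQR and CRAIG. \emph{BIT} 35, 588--604.
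\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics} 14, 1139--1151.
\item Stensrud, M.~J., Robins, J.~M., Sarvet, A., Tchetgen Tchetgen, E.~J. and Young, J.~G. (2023). Conditional separable effects. \emph{Journal of the American Statistical Association} 118, 2671--2683.
\item van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\end{list}}

\end{document}
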